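# IMPROVED ESTIMATION OF A COVARIANCE MATRIX UNDER ROTATIONAL SYMMETRY ALONE

Claude

*Autonomous unpublished manuscript*

The Stein–Dey–Srinivasan estimator of a $p\times p$ covariance matrix is compared with the James–Stein estimator under Stein's loss. We assume only that the standardized scatter matrix has an orthogonally invariant law, with distinct eigenvalues and finite risk. The first estimator dominates the second for every such law when $p\le4$. Under moment conditions, it does so for any $p$ in all sufficiently large samples. For every $p$ and every such law, its excess risk has a bound with no factor of dimension, and with weights adapted to the law it dominates the unbiased estimator. Exact domination for $p\ge5$ and an arbitrary law is left open.

## 1. Introduction.

Suppose that we observe a $p\times p$ scatter matrix, $p\ge2$, of the form

$$\mathbf S=\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2},\tag{1.1}$$

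where $\boldsymbol\Sigma$ is positive definite and unknown, and $\mathbf W$ is a random positive-definite matrix with

$$\boldsymbol\Gamma\mathbf W\boldsymbol\Gamma^t\overset{d}{=}\mathbf W\quad\text{for every orthogonal }\boldsymbol\Gamma.\tag{1.2}$$

Throughout, the eigenvalues of $\mathbf W$ are almost surely distinct, and $\operatorname{tr}\mathbf W$ and $\log|\mathbf W|$ are integrable. We call this the *rotationally symmetric* (RS) model. No density is assumed.

The residual matrix of a multivariate regression has the form (1.1)–(1.2) whenever the error matrix is $\mathbf u\boldsymbol\Sigma^{1/2}$ with $\mathbf u\boldsymbol\Gamma\overset d=\mathbf u$. This covers the elliptically contoured distribution (ECD) model of Kubokawa and Srivastava (1999). It also covers independent elliptical rows, matrix $t$ errors and normal errors with an arbitrary correlation matrix between rows. Any affine equivariant scatter matrix of an elliptical sample, such as an $M$- or $S$-estimator, has the same form.

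For the Wishart distribution, Stein (1977) and Dey and Srinivasan (1985) improved on the triangular estimator of James and Stein (1961) by attaching its weights to the ordered eigenvalues of $\mathbf S$. Kubokawa and Srivastava (1999) carried this result to the ECD model by extending the identity of Stein and Haff (1979). Related identities are used for the multivariate $F$ distribution by Muirhead and Verathaworn (1985), for exponential families by Alfelt (2019) and for further ECD problems by Haddouche, Fourdrinier and Mezoued (2020). Each depends on the form of a density. Ollila and Raninen (2019) treat independent elliptical samples, but for linear shrinkage under quadratic loss. The averaged estimator of Takemura (1984) needs only (1.2) and convexity, but it is an integral over the orthogonal group, and the convexity argument does not apply to the Stein–Dey–Srinivasan estimator.

The conclusion of Theorem 1 of Kubokawa and Srivastava (1999) does not involve the density generator. We ask whether it needs elliptical contours at all, or follows from (1.2) alone. We prove the following.

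* For $p\le4$ it follows from (1.2) alone, for all ordered weights. The same holds for any $p$ if only the two extreme weights differ from the rest (Theorem 1).
* For every $p$ and every RS law, it holds up to an explicit error with no factor of dimension. With suitable weights depending on the law, eigenvalue shrinkage always improves on the unbiased estimator (Theorem 2).
* For every $p$, under moment conditions, it holds exactly and for all $\boldsymbol\Sigma$ once the sample is large enough (Theorem 3).

We have not obtained exact domination for $p\ge5$ and every RS law. In those dimensions our results therefore do not contain the ECD theorem.

The method is to fix the eigenvalues of $\mathbf W$ and integrate by parts along rotations only. This gives a system of differential inequalities in those eigenvalues, to which a maximum principle applies.

## 2. Main results.

Let $R(\hat{\boldsymbol\Sigma},\boldsymbol\Sigma)$ be the risk under Stein's loss $\operatorname{tr}\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1}-\log|\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1}|-p$. Write $\mathbf S=\mathbf T\mathbf T^t=\mathbf H\operatorname{diag}(l_1,\dots,l_p)\mathbf H^t$, where $\mathbf T$ is the lower triangular Cholesky factor, $\mathbf H$ is orthogonal and $l_1\ge\dots\ge l_p$. For *ordered weights* $0<d_1\le\dots\le d_p$, put

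$$\hat{\boldsymbol\Sigma}^{JS}_d=\mathbf T\operatorname{diag}(d_1,\dots,d_p)\mathbf T^t,\qquad \hat{\boldsymbol\Sigma}^{SDS}_d=\mathbf H\operatorname{diag}(d_1l_1,\dots,d_pl_p)\mathbf H^t.$$

With $n$ residual degrees of freedom, the classical choice is $d_i=(n+p+1-2i)^{-1}$.

Let $\mathbf T_0$ be the Cholesky factor of $\mathbf W$, and define

$$t_i=E(\mathbf T_0^t\mathbf T_0)_{ii},\qquad v_i=E\big[l_i(\mathbf H^t\boldsymbol\Sigma^{-1}\mathbf H)_{ii}\big],\qquad \bar t=p^{-1}E\operatorname{tr}\mathbf W.$$

Both the $t_i$ and the $v_i$ sum to $p\bar t$. The unbiased estimator $\hat{\boldsymbol\Sigma}^{UB}=\mathbf S/\bar t$ is the best multiple of $\mathbf S$. By triangular equivariance,

$$R(\hat{\boldsymbol\Sigma}^{JS}_d,\boldsymbol\Sigma)=\sum_i(d_it_i-\log d_i)-E\log|\mathbf W|-p.\tag{2.1}$$

The risk of $\hat{\boldsymbol\Sigma}^{SDS}_d$ is (2.1) with $v_i$ in place of $t_i$. Hence

$$R(\hat{\boldsymbol\Sigma}^{JS}_d,\boldsymbol\Sigma)-R(\hat{\boldsymbol\Sigma}^{SDS}_d,\boldsymbol\Sigma)=\sum_{k=1}^{p-1}(d_{k+1}-d_k)\Delta_k,\qquad \Delta_k=\sum_{i\le k}(v_i-t_i).\tag{2.2}$$

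We first express $\Delta_k$ through two random projections. Write $\mathbf W=\boldsymbol\Gamma\boldsymbol\Lambda\boldsymbol\Gamma^t$, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, $\lambda_1\ge\dots\ge\lambda_p$, and $\boldsymbol\Gamma$ is Haar distributed and independent of $\boldsymbol\Lambda$. Put

$$\mathbf B=\boldsymbol\Gamma^t\boldsymbol\Sigma\boldsymbol\Gamma,\qquad \mathbf M=\boldsymbol\Lambda^{1/2}\mathbf B\boldsymbol\Lambda^{1/2}.$$

For $\mathbf Z=\boldsymbol\Lambda^{1/2}\boldsymbol\Gamma^t\boldsymbol\Sigma^{1/2}$ we have $\mathbf S=\mathbf Z^t\mathbf Z$, $\mathbf M=\mathbf Z\mathbf Z^t$ and $\mathbf Z\boldsymbol\Sigma^{-1}\mathbf Z^t=\boldsymbol\Lambda$. Thus $\mathbf M$ has eigenvalues $l_i$, and its unit eigenvectors $\mathbf g_i$ satisfy $v_i=E[\mathbf g_i^t\boldsymbol\Lambda\mathbf g_i]$. Similarly, $\boldsymbol\Lambda^{1/2}\boldsymbol\Gamma^t=\mathbf Q\mathbf T_0^t$ with $\mathbf Q$ orthogonal, so that $\mathbf T_0^t\mathbf T_0=\mathbf Q^t\boldsymbol\Lambda\mathbf Q$.

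Fix $k$. Let $\mathbf P$ be the orthogonal projection onto the span of $\mathbf g_1,\dots,\mathbf g_k$. Let $\mathbf P^0$ be the orthogonal projection onto $\boldsymbol\Lambda^{1/2}V_0$, where $V_0$ is a uniformly distributed $k$-dimensional subspace. For fixed $\boldsymbol\Lambda$, define

$$\mu_a=EP_{aa},\qquad\mu^0_a=EP^0_{aa}.$$

Write $\mu_{[r]}=\mu_1+\dots+\mu_r$, and likewise for other vectors. Averaging over $\boldsymbol\Lambda$ gives

$$\Delta_k=E\sum_a\lambda_a(\mu_a-\mu_a^0)=E\sum_{r=1}^{p-1}(\lambda_r-\lambda_{r+1})(\mu_{[r]}-\mu^0_{[r]}).\tag{2.3}$$

The projection $\mathbf P^0$ corresponds to infinitely dispersed population eigenvalues, a limit studied in the Wishart case by Takemura and Sheena (2005). Dedieu and Shub (2003) compare eigenspaces with uniform subspaces for a different functional.

For fixed $\boldsymbol\Lambda$ with distinct entries, the $l_i$ are almost surely distinct. Indeed, their discriminant is analytic on each component of the orthogonal group, and it is nonzero when $\mathbf B$ is diagonal with nonincreasing entries. So $\mu$ is continuous under weak approximation of the law of $\mathbf B$. In proving lower bounds for $\mu_{[r]}$, we may therefore assume that

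$$\mathbf B\text{ has a smooth, orthogonally invariant density with compact support in the positive-definite cone.}\tag{2.4}$$

Under (2.4), expectations of bounded functions of $\mathbf P$ are smooth in $\boldsymbol\Lambda$, and we allow ties among the $\lambda_a$.

For a diagonal matrix $\boldsymbol\omega$, let $\partial_\omega=\sum_a\omega_a\lambda_a\,\partial/\partial\lambda_a$. Let $\partial_r=\sum_{a\le r}\lambda_a\,\partial/\partial\lambda_a$. For $\lambda_a\ne\lambda_c$, and with matrix units $\mathbf E_{ac}$, put

$$s_{ac}=\frac{\lambda_c}{\lambda_a-\lambda_c},\qquad \mathbf X^{ac}=(1+s_{ac})\mathbf E_{ac}-s_{ac}\mathbf E_{ca}.$$

For $i\le k<j$, put $\gamma_{ij}=l_j/(l_i-l_j)>0$ and $\boldsymbol\Xi^{ij}=\mathbf g_i\mathbf g_j^t+\mathbf g_j\mathbf g_i^t$. For a smooth function $\varphi$ of rank-$k$ projections and a matrix $\mathbf X$, define

$$\mathcal D_X\varphi=d\varphi\big[\mathbf X\mathbf P+\mathbf P\mathbf X^t-\mathbf P(\mathbf X+\mathbf X^t)\mathbf P\big]+\sum_{i\le k<j}\gamma_{ij}\operatorname{tr}(\mathbf X\boldsymbol\Xi^{ij})\,d\varphi[\boldsymbol\Xi^{ij}].$$

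The next lemma takes the place of the Stein–Haff identity. It is proved in the Appendix.

**Lemma 1.** *Fix $\boldsymbol\Lambda$ and assume* (2.4). *Then*

$$E[\mathcal D_{X^{ac}}\varphi]=0\quad(\lambda_a\neq\lambda_c),\qquad 2\,\partial_\omega E[\varphi(\mathbf P)]=E[\mathcal D_\omega\varphi].$$

*The same identities hold for $\mathbf P^0$, with every $\gamma_{ij}$ replaced by zero.*

Suppose that $\lambda_r>\lambda_{r+1}$, and set

$$\tau_r=\sum_{a\le r}P_{aa},\qquad \zeta_r=\sum_{a\le r<c}P_{ac}^2,\qquad \mathcal L_r\mu=\sum_{a\le r<c}s_{ac}(\mu_a-\mu_c).$$

The first identity with $\varphi=P_{ac}$ and the second with $\varphi=\tau_r$ read

$$s_{ac}(\mu_a-\mu_c)=E\Big[P_{cc}(1-P_{aa})-P_{ac}^2+\sum\gamma_{ij}(\Xi^{ij}_{ac})^2\Big],$$

$$\partial_r\mu_{[r]}=E\Big[\zeta_r+\tfrac12\sum\gamma_{ij}\Big(\sum_{a\le r}\Xi^{ij}_{aa}\Big)^2\Big].$$

The terms containing $\gamma_{ij}$ are nonnegative. Therefore

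$$\mathcal L_r\mu\ge E[(r-\tau_r)(k-\tau_r)-\zeta_r],\qquad \partial_r\mu_{[r]}\ge E\zeta_r,\tag{2.5}$$

and both relations are equalities for $\mathbf P^0$.

To use (2.5), we need a comparison principle. A *profile of mass $k$* is a continuously differentiable map $\nu$ from $\{\lambda_1\ge\dots\ge\lambda_p>0\}$ to $[0,1]^p$ such that $\sum\nu_a=k$, and $\nu_a=\nu_c$ whenever $\lambda_a=\lambda_c$. Both $\mu$ and $\mu^0$ are profiles.

**Lemma 2.** *Let $\mu$ and $\nu$ be profiles of mass $k$, let $\eta>0$, and let $q_r$ be nonincreasing on $[0,\min(k,r)]$. Suppose that*

$$\eta\,\partial_r\mu_{[r]}+\mathcal L_r\mu\ge q_r(\mu_{[r]}),\qquad \eta\,\partial_r\nu_{[r]}+\mathcal L_r\nu\le q_r(\nu_{[r]})$$

*whenever $\lambda_r>\lambda_{r+1}$. Then $\mu_{[r]}\ge\nu_{[r]}$ for all $r$ and $\boldsymbol\Lambda$.*

**Proof.** Put $\Theta_r=\mu_{[r]}-\nu_{[r]}$, so that $\Theta_0=\Theta_p=0$. Given $\boldsymbol\Lambda'$, minimize $\Theta_r(\boldsymbol\Lambda)$ over $r$ and over the compact set

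$$\lambda_p=\lambda_p',\qquad 1\le\lambda_j/\lambda_{j+1}\le\lambda'_j/\lambda'_{j+1}\quad(1\le j<p).\tag{2.6}$$

Suppose that the minimum is negative. At a minimizing $\boldsymbol\Lambda$, take the largest minimizing $r$. If $\lambda_r=\lambda_{r+1}$, then $2\Theta_r=\Theta_{r-1}+\Theta_{r+1}$, and $r+1$ would also be a minimizer. So $\lambda_r>\lambda_{r+1}$. This ratio can be decreased within (2.6), whence $\partial_r\Theta_r\le0$.

Let $C_a=\sum_{c>r}s_{ac}$ for $a\le r$, and $C_c=-\sum_{a\le r}s_{ac}$ for $c>r$. Then $C_j\le C_{j+1}$ for $j\ne r$, and $C_1>0>C_p$. Summation by parts and $\Theta_j\ge\Theta_r$ give

$$\mathcal L_r(\mu-\nu)=\sum_{j<p}(C_j-C_{j+1})\Theta_j\le(C_1-C_p)\Theta_r<0.$$

But the hypotheses give $\eta\,\partial_r\Theta_r+\mathcal L_r(\mu-\nu)\ge q_r(\mu_{[r]})-q_r(\nu_{[r]})\ge0$, a contradiction. □

Since $P_{ac}^2\le P_{aa}P_{cc}$, we have

$$(r-\tau_r)(k-\tau_r)+\zeta_r\le r(k-\tau_r),\quad\text{with equality if }k=1.\tag{2.7}$$

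A first consequence is that the optimal triangular weights are always ordered.

**Proposition 1.** *In the RS model, $t_1\ge\dots\ge t_p$ and $t_1>t_p$. For a given law of $\mathbf W$, the estimator $\hat{\boldsymbol\Sigma}^{JS}_{d^*}$ with $d_i^*=1/t_i$ is minimax among estimators based on $\mathbf S$.*

**Proof.** We have $t_1=E[(\mathbf W^2)_{11}/W_{11}]>EW_{11}=\bar t$, which settles the ordering for $p=2$.

For $p\ge3$, let $\mu^{0,k}$ denote $\mu^0$ for rank $k$. The equalities in (2.5), together with (2.7), give

$$2\partial_r\mu^{0,k}_{[r]}+\mathcal L_r\mu^{0,k}\le r(k-\mu^{0,k}_{[r]}),$$

with equality for $k=1$. Lemma 2 yields $\mu^{0,1}_{[r]}\ge\frac12\mu^{0,2}_{[r]}$. Hence $t_1\ge(t_1+t_2)/2$. Each trailing diagonal block of $\mathbf T_0$ is the Cholesky factor of a Schur complement of $\mathbf W$, which is again orthogonally invariant. Applying $t_1\ge t_2$ to these blocks gives $t_i\ge t_{i+1}$.

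The estimators equivariant under the lower triangular group are $\mathbf T\mathbf C\mathbf T^t$ with $\mathbf C$ constant. Sign changes show that $E[\mathbf T_0^t\mathbf T_0]$ is diagonal, so the best $\mathbf C$ is $\operatorname{diag}(d_i^*)$. The group is solvable and acts simply transitively on the sample and parameter spaces. By the Hunt–Stein theorem [Kiefer (1957)], as in James and Stein (1961), the best equivariant estimator is minimax. □

For $2\le k\le p-2$, the equalities for $\mathbf P^0$ in (2.5) do not form a closed system for $\mu^0$. When $p=4$, the system can be closed by using the principal minors of order two. This is done in the Appendix and gives the following lemma.

**Lemma 3.** *If $p=4$, $k=2$ and* (2.4) *holds, then $\mu_{[r]}\ge\mu^0_{[r]}$ for all $r$ and $\boldsymbol\Lambda$.*

**Theorem 1.** *Let $d$ be ordered weights. Assume that $p\le4$, or that $d_2=\dots=d_{p-1}$. Then, for every RS law and every $\boldsymbol\Sigma$,*

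$$R(\hat{\boldsymbol\Sigma}^{SDS}_d,\boldsymbol\Sigma)\le R(\hat{\boldsymbol\Sigma}^{JS}_d,\boldsymbol\Sigma).\tag{2.8}$$

*The inequality is strict at $\boldsymbol\Sigma=\mathbf I_p$ if $d_1<d_p$. In particular, for $p\le4$, $\hat{\boldsymbol\Sigma}^{SDS}_{d^*}$ is minimax in the sense of Proposition* 1.

**Proof.** For $k=1$, (2.5) and (2.7) give

$$2\partial_r\mu_{[r]}+\mathcal L_r\mu\ge r(1-\mu_{[r]}).$$

For $k=p-1$, the matrix $\mathbf I_p-\mathbf P$ has rank one, so $\zeta_r=(r-\tau_r)(1-r+\tau_r)$. Then (2.5) gives

$$2\partial_r\mu_{[r]}+\mathcal L_r\mu\ge(p-r)(r-\mu_{[r]}).$$

In both cases $\mu^0$ satisfies the corresponding equation. By Lemma 2 and (2.3), $\Delta_1\ge0$ and $\Delta_{p-1}\ge0$. For $p=4$, Lemma 3 gives $\Delta_2\ge0$. Thus every term of (2.2) is nonnegative.

At $\boldsymbol\Sigma=\mathbf I_p$, we have $\operatorname{tr}\boldsymbol\Lambda\mathbf P=\lambda_1+\dots+\lambda_k>\operatorname{tr}\boldsymbol\Lambda\mathbf P^0$ almost surely, so every $\Delta_k$ is positive. □

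Inequality (2.8) requires no knowledge of the law of $\mathbf W$. For $p\le4$ it applies, with the classical weights, to every example of Section 1 that meets the standing assumptions.

For the intermediate ranks in higher dimensions, we compare both $\mu$ and $\mu^0$ with the explicit profile

$$\xi_a=\frac{\lambda_a}{\lambda_a+z},\qquad\text{where }z>0\text{ solves }\sum_a\xi_a=k.$$

This profile is known as an approximation to $\mu^0$ [Dereziński, Liang, Liao and Mahoney (2020)]. We need an exact one-sided bound.

**Lemma 4.** *If $k\le p-2$, then $\mu^0_{[r]}\le\xi_{[r]}$ for all $r$ and $\boldsymbol\Lambda$.*

**Proof.** Let $V_0$ be the column space of a $p\times k$ standard normal matrix $\mathbf G$. Then $P^0_{aa}=\lambda_a\,\partial\log|\mathbf G^t\boldsymbol\Lambda\mathbf G|/\partial\lambda_a$.

Fix $a<c$. Let $\mathbf G_2$ consist of rows $a$ and $c$, and let $\mathbf F$ be the contribution of the other rows to $\mathbf G^t\boldsymbol\Lambda\mathbf G$. The $2\times2$ matrix $\mathbf G_2\mathbf F^{-1}\mathbf G_2^t$ is orthogonally invariant and does not involve $\lambda_a$ or $\lambda_c$. Given its eigenvalues $x_1,x_2$,

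$$|\mathbf G^t\boldsymbol\Lambda\mathbf G|/|\mathbf F|=D_1\cos^2\phi+D_2\sin^2\phi,$$

where $\phi$ is uniform, $D_1=(1+\lambda_ax_1)(1+\lambda_cx_2)$ and $D_2=(1+\lambda_ax_2)(1+\lambda_cx_1)$. The logarithm of the right side has mean $2\log\{(\sqrt{D_1}+\sqrt{D_2})/2\}$. Differentiating shows that the conditional means of $P^0_{aa}$ and $P^0_{cc}$ are

$$\frac{\lambda_a\bar x}{1+\lambda_a\bar x}\qquad\text{and}\qquad\frac{\lambda_c\bar x}{1+\lambda_c\bar x}.$$

Here $\bar x$ is the average of $x_1,x_2$ with weights proportional to $\{(1+\lambda_ax_i)(1+\lambda_cx_i)\}^{-1/2}$.

The first mean is obtained from the second by the increasing concave function $\psi(y)=\lambda_ay/\{\lambda_c+(\lambda_a-\lambda_c)y\}$. Jensen's inequality gives $\mu^0_a\le\psi(\mu^0_c)$, whereas $\xi_a=\psi(\xi_c)$. Thus $\mu_c^0\le\xi_c$ implies $\mu^0_a\le\xi_a$ for all $a<c$. The sequence $\mu^0_a-\xi_a$ is therefore first nonpositive and then positive, and its sum is zero. □

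**Theorem 2.** *The following hold for every RS law and every $\boldsymbol\Sigma$.*

(a) *For $p\ge4$ and any ordered weights,*

$$R(\hat{\boldsymbol\Sigma}^{SDS}_d,\boldsymbol\Sigma)\le R(\hat{\boldsymbol\Sigma}^{JS}_d,\boldsymbol\Sigma)+\tfrac14(d_{p-1}-d_2)(t_1-t_p).$$

*In particular, the risk of $\hat{\boldsymbol\Sigma}^{SDS}_{d^*}$ exceeds the minimax risk of Proposition* 1 *by at most $(t_1-t_p)^2/(4t_1t_p)$.*

(b) *For any $p\ge2$ and $d_i=5/(\bar t+4t_i)$,*

$$R(\hat{\boldsymbol\Sigma}^{UB},\boldsymbol\Sigma)-R(\hat{\boldsymbol\Sigma}^{SDS}_d,\boldsymbol\Sigma)\ge\sum_i\log\frac{5\bar t}{\bar t+4t_i}>0.$$

**Proof.** Fix $2\le k\le p-2$, and put

$$b=\frac{k(p-k)}p\ge1,\qquad \kappa=\frac{4b}{4b+1},\qquad q_r(x)=(r-x)(k-x).$$

Add the two inequalities in (2.5). The terms $\zeta_r$ cancel, and the convexity of $q_r$ gives

$$\partial_r\mu_{[r]}+\mathcal L_r\mu\ge q_r(\mu_{[r]}).\tag{2.9}$$

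We show that the profile $\nu_a=\kappa\xi_a+(1-\kappa)k/p$ satisfies the opposite inequality.

Write $x=\xi_{[r]}$ and $x_0=kr/p$. Since $s_{ac}(\xi_a-\xi_c)=\xi_c(1-\xi_a)$, we have $\mathcal L_r\xi=q_r(x)$. Implicit differentiation and the concavity of $y(1-y)$ give

$$\begin{aligned}\frac1{\partial_rx}&=\frac1{\sum_{a\le r}\xi_a(1-\xi_a)}+\frac1{\sum_{c>r}\xi_c(1-\xi_c)}\\&\ge\frac1x+\frac1{r-x}+\frac1{k-x}+\frac1{p-k-r+x}=\frac1{y_1}+\frac1{y_2},\end{aligned}$$

where $y_1=x(k-x)/k$ and $y_2=(r-x)(p-k-r+x)/(p-k)$. Direct expansion shows that $b(y_1+y_2)=q_r(x_0)-(x-x_0)^2$. Hence

$$\kappa\,\partial_rx\le\frac\kappa4(y_1+y_2)=(1-\kappa)\{q_r(x_0)-(x-x_0)^2\}.$$

It follows that

$$\partial_r\nu_{[r]}+\mathcal L_r\nu\le\kappa q_r(x)+(1-\kappa)q_r(x_0)-\kappa(1-\kappa)(x-x_0)^2=q_r(\nu_{[r]}).$$

By (2.9) and Lemmas 2 and 4, $\mu_{[r]}\ge\kappa\mu^0_{[r]}+(1-\kappa)kr/p$. Summing as in (2.3), we obtain

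$$\sum_{i\le k}(v_i-\bar t)\ge\frac{4b}{4b+1}\sum_{i\le k}(t_i-\bar t).\tag{2.10}$$

The sum on the right is $b$ times the difference between the mean of $t_1,\dots,t_k$ and the mean of the other $t_i$. It therefore lies in $[0,b(t_1-t_p)]$, and $\Delta_k\ge-(t_1-t_p)/4$. Since $\Delta_1$ and $\Delta_{p-1}$ are nonnegative, (a) follows from (2.2).

For (b), (2.10) holds for every $k$ with the factor $4/5$. This says that $\sum_{i\le k}v_i\ge\sum_{i\le k}d_i^{-1}$, with equality at $k=p$. The weights are ordered by Proposition 1, so $\sum d_iv_i\le p$. The bound now follows from the risk formulas. It is positive by the arithmetic–geometric mean inequality, because $t_1>t_p$. □

The minimax estimator gains $\sum_i\log(\bar t/t_i)$ over $\hat{\boldsymbol\Sigma}^{UB}$. Suppose that this gain tends to infinity with $p$ while $t_1/t_p$ stays bounded. Then (a) shows that $\hat{\boldsymbol\Sigma}^{SDS}_{d^*}$ secures asymptotically all of it, uniformly in $\boldsymbol\Sigma$.

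Finally, the error in Theorem 2(a) can be removed in large samples. The necessary estimate is proved in the Appendix.

**Lemma 5.** *Let $\mathbf B=\boldsymbol\Gamma^t\boldsymbol\Sigma\boldsymbol\Gamma$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_p$, and fix $\boldsymbol\Lambda$ with distinct entries. Put $\rho=\sigma_{k+1}/\sigma_k$ and $\varepsilon=\lambda_1/\lambda_p-1$. There are positive constants $\varepsilon_0,c_0,C_0$, depending only on $p$, such that*

$$\sum_a\lambda_a(\mu_a-\mu_a^0)\ge\begin{cases}c_0\,\rho\,\lambda_1\varepsilon^2,&\varepsilon\le\varepsilon_0,\\-C_0\,\rho\,\lambda_1^2/\lambda_p,&\varepsilon>\varepsilon_0.\end{cases}$$

**Theorem 3.** *Fix $p$. Let $\mathbf W_n$ be a sequence of RS matrices such that*

(a) $E\|\mathbf W_n-\mathbf I_p\|^4=O(n^{-2})$ *and* $E\|\mathbf W_n^{-1}\|^4=O(1)$;

(b) $\sqrt n(\mathbf W_n-\mathbf I_p)$ *converges in law to a matrix that is not almost surely scalar.*

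*Then there is an $n_0$ such that* (2.8) *holds for all $n\ge n_0$, all $\boldsymbol\Sigma$ and all ordered weights.*

**Proof.** By (2.3) and Lemma 5,

$$\Delta_k/\rho\ge c_0E[\lambda_1\varepsilon^2;\ \varepsilon\le\varepsilon_0]-C_0E[\lambda_1^2/\lambda_p;\ \varepsilon>\varepsilon_0].$$

The right side does not depend on $\boldsymbol\Sigma$ or $k$. By (b), the first expectation is eventually at least a positive multiple of $n^{-1}$.

On $\{\varepsilon>\varepsilon_0\}$, the norm $\|\mathbf W_n-\mathbf I_p\|$ is bounded away from zero. There $\lambda_1^{8/3}$ is at most a constant times $\|\mathbf W_n-\mathbf I_p\|^4$. By (a) and Hölder's inequality with exponents $4/3$ and $4$, the second expectation is $O(n^{-3/2})$. □

Theorem 3 applies to the sample covariance matrix of $n+1$ independent observations from any elliptical population with a bounded density and finite eighth moments. Only the inverse moment needs comment. The centered sum of products is at least one half of the sum of products of the differences within disjoint pairs. Divide these differences into $J=\lfloor(n+1)/(2p)\rfloor$ blocks of $p$ vectors, and let $\ell$ be the least eigenvalue for one standardized block.

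The reciprocal $\ell^{-1}$ is at most the sum of the inverse squared distances from each vector to the span of the others. Each distance is distributed as the absolute value of one coordinate of a spherical vector with bounded density. Hence $E\ell^{-1/4}<\infty$. For $J\ge16$, the arithmetic–geometric mean inequality gives

$$E\|\mathbf W_n^{-1}\|^4\le C(E\ell^{-4/J})^J\le C(E\ell^{-1/4})^{16}.$$

It remains open whether $\Delta_k\ge0$ for every RS law when $p\ge5$ and $2\le k\le p-2$. That would amount to replacing the factor $4b/(4b+1)$ in (2.10) by one.

## APPENDIX

**Proof of Lemma 1.** Let $\mathbf M$ move along $e^{t\mathbf X}\mathbf M(e^{t\mathbf X})^t$. Where $l_k>l_{k+1}$, first-order perturbation theory gives

$$\dot{\mathbf P}=\sum_{i\le k<j}\frac{l_i\,\mathbf g_j^t\mathbf X\mathbf g_i+l_j\,\mathbf g_i^t\mathbf X\mathbf g_j}{l_i-l_j}\,\boldsymbol\Xi^{ij}=\sum_{i\le k<j}\big\{\mathbf g_j^t\mathbf X\mathbf g_i+\gamma_{ij}\operatorname{tr}(\mathbf X\boldsymbol\Xi^{ij})\big\}\boldsymbol\Xi^{ij}.$$

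The terms without $\gamma_{ij}$ sum to $(\mathbf I_p-\mathbf P)\mathbf X\mathbf P+\mathbf P\mathbf X^t(\mathbf I_p-\mathbf P)$. So the derivative of $\varphi(\mathbf P)$ is $\mathcal D_X\varphi$.

The set $\{l_k=l_{k+1}\}$ has codimension two, so almost every line in a given direction avoids it. Off this set, the gradient of the bounded function $\varphi(\mathbf P)$ is $O((l_k-l_{k+1})^{-1})$. This is locally integrable, because Lebesgue measure in spectral coordinates contains the factor $\prod_{i<j}(l_i-l_j)$. Thus $\varphi(\mathbf P)$ is weakly differentiable in $\mathbf M$, and under (2.4) we may differentiate under the expectation.

Now $\mathbf X^{ac}=\boldsymbol\Lambda^{1/2}\mathbf K\boldsymbol\Lambda^{-1/2}$, where $\mathbf K$ is a multiple of $\mathbf E_{ac}-\mathbf E_{ca}$. The corresponding motion replaces $\mathbf B$ by $e^{t\mathbf K}\mathbf Be^{-t\mathbf K}$, which has the same law. This proves the first identity. The choice $\mathbf X=\boldsymbol\omega$ replaces $\boldsymbol\Lambda$ by $e^{2t\boldsymbol\omega}\boldsymbol\Lambda$, which proves the second.

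For $\mathbf P^0$, use the smooth motion $e^{t\mathbf X}\boldsymbol\Lambda^{1/2}V_0$. Its derivative consists of the terms without $\gamma_{ij}$. □

**Proof of Lemma 3.** For a two-element set $I\subset\{1,2,3,4\}$, let $\pi_I$ and $\pi^0_I$ be the expected principal minors of $\mathbf P$ and $\mathbf P^0$ on $I$. These are probability distributions on the six sets, and $\mu_a=\sum_{I\ni a}\pi_I$. Order the sets by

$$12\succ13\succ\{14,\,23\}\succ24\succ34,$$

with $14$ and $23$ incomparable. The function $I\mapsto|I\cap\{1,\dots,r\}|$ is increasing. It therefore suffices to prove that $\Theta_U=\sum_{I\in U}(\pi_I-\pi^0_I)\ge0$ for every upper set $U$.

*Step 1: an equation for $\pi_I$.* For a given pair $i\le2<j$, write $\mathbf x=\mathbf g_i$ and $\mathbf y=\mathbf g_j$. Let $\mathbf u$ be the other one of $\mathbf g_1,\mathbf g_2$, and $\mathbf w$ the other one of $\mathbf g_3,\mathbf g_4$. Put

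$$\mathbf h=\mathbf x\mathbf u^t-\mathbf u\mathbf x^t,\qquad \mathbf h'=\mathbf y\mathbf u^t-\mathbf u\mathbf y^t,\qquad \mathbf K=\mathbf x\mathbf y^t-\mathbf y\mathbf x^t.$$

Up to sign, $\mathbf h$ is a function of $\mathbf P$, and $\pi_{\{a,b\}}=Eh_{ab}^2$. Locally,

$$\mathcal D_X\mathbf h=\mathbf X\mathbf h+\mathbf h\mathbf X^t-\operatorname{tr}(\mathbf X\mathbf P)\mathbf h+\sum\gamma_{ij}\operatorname{tr}(\mathbf X\boldsymbol\Xi^{ij})\mathbf h'.$$

For distinct $a,b,c$, apply Lemma 1 to $h_{ab}^2$ and to $h_{ab}h_{cb}$:

$$2\partial_\omega\pi_{\{a,b\}}=E\Big[2(\omega_a+\omega_b-\operatorname{tr}\boldsymbol\omega\mathbf P)h_{ab}^2+4\sum\gamma_{ij}(\mathbf x^t\boldsymbol\omega\mathbf y)h_{ab}h'_{ab}\Big],\tag{A.1}$$

$$2E[P_{ac}h_{ab}h_{cb}]=(1+s_{ac})\pi_{\{c,b\}}-s_{ac}\pi_{\{a,b\}}+E\sum\gamma_{ij}\Xi^{ij}_{ac}(h_{ab}h'_{cb}+h'_{ab}h_{cb}).\tag{A.2}$$

Let $\sum^I$ denote summation over both orderings $(a,b)$ of $I$ and over $c\notin I$. If the columns of a matrix $\mathbf G$ lie in the plane of $\mathbf h$, then $G_{ac}h_{cb}+G_{bc}h_{ac}=G_{cc}h_{ab}$. Hence, for any skew-symmetric $\mathbf f$,

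$$\sum\nolimits^I(\omega_a-\omega_c)G_{ac}h_{cb}f_{ab}=\sum_{(a,b)}\omega_a(\mathbf G\mathbf h)_{ab}f_{ab}-\operatorname{tr}(\boldsymbol\omega\mathbf G)\,h_If_I,\tag{A.3}$$

where $h_If_I=h_{ab}f_{ab}$. We use (A.3) three times.

* For $\mathbf G=\mathbf P$ and $\mathbf f=\mathbf h$, the right side is $(\omega_a+\omega_b-\operatorname{tr}\boldsymbol\omega\mathbf P)h_{ab}^2$.
* For $\mathbf G=\mathbf x\mathbf y^t$ and $\mathbf f=\mathbf h'$, it is $-(\mathbf x^t\boldsymbol\omega\mathbf y)h_{ab}h'_{ab}$.
* For $\mathbf G=\mathbf y\mathbf x^t$, with the roles of $\mathbf h$ and $\mathbf h'$ exchanged, it is again $-(\mathbf x^t\boldsymbol\omega\mathbf y)h_{ab}h'_{ab}$.

Assume that $\lambda_a\ne\lambda_c$ whenever $\omega_a\neq\omega_c$, and omit terms with $\omega_a=\omega_c$. Combining these three relations with (A.1) and (A.2) gives

$$2\partial_\omega\pi_I=\sum\nolimits^I(\omega_a-\omega_c)\Big\{(1+s_{ac})\pi_{\{c,b\}}-s_{ac}\pi_I+E\sum\gamma_{ij}\Phi_{ac;b}\Big\},\tag{A.4}$$

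where

$$\Phi_{ac;b}=K_{ac}(h_{ab}h'_{cb}-h'_{ab}h_{cb})=K_{ac}\,u_b(u_bK_{ac}+u_cK_{ba}+u_aK_{cb}).$$

The distribution $\pi^0$ satisfies (A.4) without the last term. That system is of the Knizhnik–Zamolodchikov type associated with spherical functions [Matsuo (1992)]. It also resembles the eigenvector moment flows of Bourgade and Yau (2017) and Benigni (2021).

For nonincreasing $\omega$, the system for $\pi^0$ is the forward equation of a Markov chain. For $a<c$, the chain replaces $c$ by $a$ at rate $(\omega_a-\omega_c)(1+s_{ac})$, and $a$ by $c$ at rate $(\omega_a-\omega_c)s_{ac}$.

*Step 2: the sign of the last term.* To each of the six nontrivial upper sets we assign a direction.

| $U$ | $\omega$ | $U$ | $\omega$ |
|---|---|---|---|
| $U_1=\{12\}$ | $(1,1,0,0)$ | $U_1'=\{34\}^c$ | $(1,1,0,0)$ |
| $U_2=\{12,13\}$ | $(2,1,1,0)$ | $U_2'=\{24,34\}^c$ | $(2,1,1,0)$ |
| $U_3=\{12,13,14\}$ | $(1,0,0,0)$ | $U_3'=\{14,24,34\}^c$ | $(1,1,1,0)$ |

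We claim that $\mathcal R_U=\sum_{I\in U}\sum^I(\omega_a-\omega_c)\Phi_{ac;b}\ge0$ in each case. Since $\Phi_{ac;b}$ is symmetric in $a$ and $c$, only moves that leave $U$ contribute.

Let $\mathbf F=\mathbf x\mathbf x^t+\mathbf y\mathbf y^t$. From $\mathbf K^2=-\mathbf F$ and $\mathbf K\mathbf u=\mathbf 0$,

$$\sum_{c\ne a,b}\Phi_{ac;b}=u_b^2F_{aa}-u_au_bF_{ab}.\tag{A.5}$$

The last factor of $\Phi_{ac;b}$ is a $3\times3$ minor of the orthogonal matrix $(\mathbf u,\mathbf x,\mathbf y,\mathbf w)$. If $b'$ is the fourth index, it follows that

$$\Phi_{ac;b}=\operatorname{sgn}(b,a,c,b')\det(\mathbf u,\mathbf x,\mathbf y,\mathbf w)\,K_{ac}u_bw_{b'}.$$

This is unchanged when $(\mathbf u,b)$ and $(\mathbf w,b')$ are exchanged. So (A.5) has a dual form, in which $b'$ is held fixed and $\mathbf w$ replaces $\mathbf u$.

By (A.5) and $\mathbf F\mathbf u=\mathbf 0$,

$$\mathcal R_{U_1}=u_2^2F_{11}-2u_1u_2F_{12}+u_1^2F_{22}\ge0,\qquad \mathcal R_{U_3}=F_{11}\ge0.$$

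For $U_2$, write $\omega=(1,0,0,0)+(1,1,1,0)$. The first part involves the moves with $a=1$ and $b\in\{2,3\}$. The second involves those with $c=4$ and $b'\in\{2,3\}$. By (A.5) and its dual,

$$\mathcal R_{U_2}=(1-u_4^2)F_{11}+(1-w_1^2)F_{44}+(u_1u_4+w_1w_4)F_{14}\ge F_{11}F_{44}-F_{14}^2\ge0,$$

because $\mathbf u\mathbf u^t+\mathbf w\mathbf w^t+\mathbf F=\mathbf I_4$. The primed cases follow by relabeling $a$ as $5-a$.

*Step 3: the maximum principle.* For $I\notin U$, let $\mathrm{in}(I)$ be the total rate from $I$ into $U$. For $I\in U$, let $\mathrm{out}(I)$ be the total rate from $I$ out of $U$. Steps 1 and 2 give

$$2\partial_\omega\Theta_U\ge\sum_{I\notin U}\mathrm{in}(I)(\pi_I-\pi_I^0)-\sum_{I\in U}\mathrm{out}(I)(\pi_I-\pi_I^0).\tag{A.6}$$

The rates that need to be compared are as follows.

* For $U_1$, the values of $\mathrm{in}$ at $13,14,23,24,34$ are $1+s_{23}$, $1+s_{24}$, $1+s_{13}$, $1+s_{14}$ and $0$.
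* For $U_2$, we have $\mathrm{in}(14)=2+s_{24}+s_{34}$, $\mathrm{in}(23)=2+s_{12}+s_{13}$ and $\mathrm{in}(24)=\mathrm{in}(34)=2+2s_{14}$. Also $\mathrm{out}(12)=s_{13}+s_{24}+2s_{14}$ and $\mathrm{out}(13)=s_{12}+s_{34}+2s_{14}$.
* For $U_3$, we have $\mathrm{in}(bc)=2+s_{1b}+s_{1c}$ and $\mathrm{out}(1b)=\sum_{c\ne1,b}s_{1c}$.

For $a<c$, the quantity $s_{ac}$ does not decrease when the interval $[a,c]$ shrinks. Hence $\mathrm{in}$ is increasing and $\mathrm{out}$ is decreasing for the order $\succ$. Moreover, $\mathrm{out}(12)>0$. The primed cases are mirror images, with $s$ and $1+s$ exchanged. They have the same monotonicity, and $\mathrm{in}(34)>0$.

Suppose that the minimum of $\Theta_U(\boldsymbol\Lambda)$, over all upper sets and over a set (2.6), is negative. At a minimizing $\boldsymbol\Lambda$, choose a minimizing $U$ of largest size.

Assume first that $\omega_r>\omega_{r+1}$ but $\lambda_r=\lambda_{r+1}$ for some $r$. Let $U^*$ be the image of $U$ under the transposition of $r$ and $r+1$. Inspection of the table shows that $U\cup U^*$ and $U\cap U^*$ are upper sets, and that the first is larger than $U$. By symmetry, $\Theta_{U\cup U^*}+\Theta_{U\cap U^*}=2\Theta_U$. So $U\cup U^*$ is also a minimizer, which is impossible.

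Therefore (A.6) applies at the minimum. We can also move in the direction $-\omega$ within (2.6), so $\partial_\omega\Theta_U\le0$. On the other hand, for $t\ge0$ the sets

$$U_t^+=U\cup\{I\notin U:\mathrm{in}(I)>t\},\qquad U_t^-=\{I\in U:\mathrm{out}(I)\le t\}$$

are upper sets. The right side of (A.6) equals

$$\int_0^\infty\big\{(\Theta_{U_t^+}-\Theta_U)+(\Theta_{U_t^-}-\Theta_U)\big\}\,dt.$$

Both differences are nonnegative. For small $t$, either $U_t^-$ is empty or $U_t^+$ is the whole set, and the corresponding difference is $-\Theta_U>0$. This contradiction proves the lemma. □

**Proof of Lemma 5.** Write $\mathbf B=\sum\sigma_i\mathbf o_i\mathbf o_i^t$ with $(\mathbf o_1,\dots,\mathbf o_p)$ Haar distributed. Couple $\mathbf P^0$ with $\mathbf P$ by taking $V_0=\operatorname{span}(\mathbf o_1,\dots,\mathbf o_k)$. Below, $C$ denotes constants depending only on $p$, and norms are operator norms.

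We have $\|(\mathbf I_p-\mathbf P^0)\mathbf M\|\le\sigma_{k+1}\lambda_1$ and $l_k\ge\sigma_k\lambda_p$. Therefore

$$\|\mathbf P-\mathbf P^0\|=\|(\mathbf I_p-\mathbf P^0)\mathbf P\|\le\rho\lambda_1/\lambda_p,$$

which gives the second bound.

For the first bound, scale so that $\lambda_1=1$. Then $\boldsymbol\Lambda^{-1}=\mathbf I_p+\mathbf Y$, where the extreme eigenvalues of $\mathbf Y$ are $0$ and $\varepsilon$. Assume that $\varepsilon\le1$. For a subspace $V$ of dimension $p-k$, let a subscript denote compression to $V$, and put

$$f(V)=\log|\mathbf I+\mathbf Y_V|,\qquad g(V)=\log|\mathbf B_V|.$$

The kernel of $\mathbf P^0$ is $\boldsymbol\Lambda^{-1/2}V_1$, where $V_1=V_0^\perp$ minimizes $g$. By interlacing, the kernel of $\mathbf P$ is $\boldsymbol\Lambda^{-1/2}V_2$, where $V_2$ maximizes $f-g$. Also

$$\operatorname{tr}\boldsymbol\Lambda(\mathbf P-\mathbf P^0)=\operatorname{tr}(\mathbf I+\mathbf Y_{V_1})^{-1}-\operatorname{tr}(\mathbf I+\mathbf Y_{V_2})^{-1}.$$

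Let $\delta$ be the sine of the largest principal angle between $V_1$ and $V_2$. The ordered eigenvalues of $\mathbf Y_{V_1}$ and $\mathbf Y_{V_2}$ differ by at most $C\varepsilon\delta$. On $[0,\varepsilon]$, the derivative of $(1+y)^{-1}+\log(1+y)$ lies between $0$ and $\varepsilon$. Hence

$$\operatorname{tr}\boldsymbol\Lambda(\mathbf P-\mathbf P^0)\ge f(V_2)-f(V_1)-C\varepsilon^2\delta.\tag{A.7}$$

Put $\chi=\rho^{-1}-1$. The Cauchy–Binet formula and the optimality of $V_2$ give

$$\log(1+\chi\delta^2)\le g(V_2)-g(V_1)\le f(V_2)-f(V_1)\le C\varepsilon\delta.$$

Together with $\delta\le1$, this yields $\delta\le C\varepsilon/(\varepsilon+\chi)$.

Now let $y=\mathbf o_k^t\mathbf Y\mathbf o_{k+1}$ and $\phi=y/\{2(\varepsilon+\chi)\}$, so that $|\phi|\le1/2$. Obtain $V_3$ from $V_1$ by replacing $\mathbf o_{k+1}$ with $\mathbf o_{k+1}\cos\phi+\mathbf o_k\sin\phi$. Then $g(V_3)-g(V_1)\le\chi\phi^2$. Comparing $f(V)$ with $\operatorname{tr}\mathbf Y_V$ gives

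$$f(V_3)-f(V_1)\ge y\sin2\phi-\varepsilon\phi^2-C\varepsilon^2|\phi|.$$

Since $g(V_2)\ge g(V_1)$ and $V_2$ is optimal,

$$f(V_2)-f(V_1)\ge(f-g)(V_3)-(f-g)(V_1).$$

Using $y\sin2\phi\ge y\phi$ in these bounds and substituting in (A.7), we obtain

$$\operatorname{tr}\boldsymbol\Lambda(\mathbf P-\mathbf P^0)\ge\frac{y^2/4-C\varepsilon^3}{\varepsilon+\chi}.$$

Finally,

$$Ey^2=\frac{\operatorname{tr}\mathbf Y^2-(\operatorname{tr}\mathbf Y)^2/p}{(p-1)(p+2)}\ge\frac{\varepsilon^2}{2(p-1)(p+2)},$$

and $\varepsilon+\chi\le\rho^{-1}$. The first bound follows for $\varepsilon_0$ small enough. □
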